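# Noisy Answer Keys: The Agnostic Cost of a Confidence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a confidence threshold $t$, abstaining costs $1$ and a wrong answer costs $K=1/(1-t)$. Jiang (2026) proved that, if the labels come from a member of a nontrivial binary class, the minimax risk above $t=1/2$ has order $\pi/n$, where $\pi$ is the largest value of a shattered panel system. We drop the assumption on the labels. For every binary class and every threshold, we determine the minimax leave-one-out excess risk up to absolute constants. For $t\ge2/3$ it is $\sigma/n$, where $\sigma$ is the largest value of a shattered *spread system*, a random set that contains each fixed set $S$ with probability at most $(1-t)^{|S|}$. For i.i.d. data the same upper bound holds. It is matched up to absolute constants when $t\le2/3$, and up to a factor of order $\ln K$ in general. The rate $\pi/n$ holds under every distribution if the benchmark is twice the best risk in the class. For the natural classes treated here the i.i.d. rates are tight for all $K$. Noise leaves the rate of thresholds, parities, dictators and conjunctions unchanged, and at large sample sizes it multiplies the rate of intervals, boxes and halfspaces by $\log_K(n/d)$.

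## 1 Introduction

Scoring at a confidence threshold $t\in[0,1)$ amounts to the reject-option loss of Chow (1970), with cost $1$ for an abstention and $K=1+\lambda=1/(1-t)$ for an error. The main theorem of Jiang (2026) gives the minimax risk of this loss for each binary class $\mathcal H$. For $t\ge1/2$ it has order $\pi_\lambda(\mathcal H,n+1)/(n+1)$. The theorem is realizable: some member of $\mathcal H$ must reproduce the whole answer key.

When the key has errors, or the class is misspecified, one measures the excess risk over the best member of $\mathcal H$. The best general bound we know is that of Bousquet and Zhivotovskiy (2021), of order $Kd\log(n/d)/((2t-1)n)$ for VC dimension $d$. It treats all classes of dimension $d$ alike, although their realizable rates can differ by a factor of order $K$.

> **Question 1.** For a given class and threshold, what is the minimax excess risk when nothing is assumed about the labels, and when does it exceed the realizable rate?

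The answer involves a different shattered structure. Take a sequence of points, with repetitions allowed, and a reference labeling. Draw a hypothesis at random, and let $W$ be the set of positions where it departs from the reference. If $\Pr(S\subseteq W)\le K^{-|S|}$ for every $S$, we call $W$ a spread system of value $K\,\mathbb E|W|$. Let $\sigma_\lambda(\mathcal H,m)$ be the largest value on at most $m$ positions. Write $A_n$ and $A_n^{\rm loo}$ for the minimax excess risks in the i.i.d. and leave-one-out models.

**Main Theorem (informal).** *Let $\mathcal H$ be nontrivial and $m=n+1$. If $t\ge2/3$, then*
$$A_n^{\rm loo}\asymp\frac{\sigma_\lambda(\mathcal H,m)}m,\qquad \frac{\sigma_\lambda(\mathcal H,m)}{m\ln K}\lesssim A_n\lesssim\frac{\sigma_\lambda(\mathcal H,m)}m .$$
*If $t\le2/3$, then $A_n\asymp A_n^{\rm loo}\asymp\sigma_2(\mathcal H,\lceil\bar\gamma^2m\rceil)/(\bar\gamma m)$, where $\bar\gamma=\max\{2t-1,\sqrt{\min\{d,m\}/m}\}$. For every $t\ge1/2$, the i.i.d. minimax excess over twice the best risk in $\mathcal H$ has order $\pi_\lambda(\mathcal H,m)/m$.*

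There are three contributions. First, we characterize the agnostic rate class by class. The main tool is one sweep of a Gibbs sampler, whose reversibility reduces an arbitrary prior on labelings to independent noise around a single hypothesis. Second, we extend Jiang's bound to all distributions against twice the best risk. His upper bound is, up to its constant, the case where that risk is zero. Third, we compute the agnostic rates of natural classes. One gap remains: for a general class and i.i.d. data, our bounds differ by the factor $\ln K$ as $t\to1$.

### 1.1 Related work

**Reject option.** Besides Jiang (2026), the closest results are the fast agnostic rates of Bousquet and Zhivotovskiy (2021) and their online counterpart by Neu and Zhivotovskiy (2020). In expectation and for $t\ge2/3$, Corollary 3 improves the former by a factor $\ln K$ even on the worst VC classes, and by a factor of order $K\log n$ on thresholds. Their bound holds with high probability, which we do not address.

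**Agnostic one-inclusion graphs.** Leave-one-out rules on the whole cube go back to Long (1999); see also Asilis et al. (2024). Without abstention, Dughmi, Kalayci and York (2025) identify the value of this game with a Rademacher complexity, and Mathiasen, Qian and Zhivotovskiy (2026) obtain the optimal dependence on the best error in the class. These rates are of square-root type under noise.

**Bounded noise.** Massart and Nédélec (2006) and Hanneke (2016) show that bounded noise forces a logarithmic factor on rich classes. Zhivotovskiy and Hanneke (2018) give class-dependent bounds through local entropy, with a lower bound under a regularity assumption. Appendix B follows them in combining local packings with the offset Rademacher process of Liang, Rakhlin and Sridharan (2015).

**Spread measures.** The spread condition is due to Talagrand (2010). Passing to the link of a maximal dense set is a standard step, used for sunflowers by Alweiss, Lovett, Wu and Zhang (2021). Lemma 10 adapts the planted-model argument of Mossel, Niles-Weed, Sun and Zadik (2022).

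## 2 Setting and spread systems

### 2.1 Loss, excess risk and the leave-one-out value

Let $\mathcal X$ be countable and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d$ and star number $s$. Throughout, $\mathcal H$ is *nontrivial*: two of its members agree at one point and differ at another. We fix $n\ge1$ and write
$$m=n+1,\qquad d_m=\min\{d,m\},\qquad \eta=1-t=1/K,\qquad \gamma=2t-1 .$$
The symbols $\lesssim$ and $\asymp$ hide absolute constants. A *$p$-random* set contains each element independently with probability $p$.

**Excess risk.** An action is a distribution $\nu$ on $\{0,1,\bot\}$, with loss $\ell(\nu,y)=\nu(\bot)+K\nu(1-y)$. For a distribution $P$ on $\mathcal X\times\{0,1\}$, let $R(g)=\mathbb E_P\,\ell(g(X),Y)$ and $R^*=\inf_{h\in\mathcal H}R(h)$. A learner maps a sample $S$ of size $n$ to a rule $g_S$, and
$$A_n=\inf_g\sup_P\big(\mathbb E_{S\sim P^n}R(g_S)-R^*\big).$$

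For $x\in\mathcal X^m$, let $V=\mathcal H|_x\subseteq\{0,1\}^m$, and let $\rho(y)$ be the Hamming distance from $y$ to $V$. With $S^{-i}$ the sample $(x,y)$ without its $i$-th pair, put
$$A_n^{\rm loo}=\inf_g\sup_{x,y}\frac1m\Big(\sum_{i=1}^m\ell(g_{S^{-i}}(x_i),y_i)-K\rho(y)\Big),$$
where $g$ ranges over learners that ignore the order of the sample.

**The leave-one-out value.** For fixed $x$, a *leave-one-out rule* assigns an action to each pair $(i,y_{-i})$. By the minimax theorem, the least worst-case value of its total loss minus $K\rho(y)$ is
$$\tau^{\rm ag}(V)=K\max_\mu\ \mathbb E_{Y\sim\mu}\Big[\sum_i\min\{q_i,\eta\}-\rho(Y)\Big].\tag{1}$$
Here $\mu$ is a distribution on $\{0,1\}^m$, and $q_i\le1/2$ is the conditional probability, given $Y_{-i}$, of the less likely value of $Y_i$.

A choice of rule for each $x$ gives a learner: append the query to the sample, order the $m$ points at random, and apply the rule of the resulting sequence. Together with exchangeability and $K\,\mathbb E\rho\le mR^*$, this gives
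$$A_n\le A_n^{\rm loo}\le\max_{x\in\mathcal X^m}\tau^{\rm ag}(\mathcal H|_x)/m.\tag{2}$$

**The realizable case.** A panel system is a nonempty family of $(k-1)$-sets and a family of $k$-sets, with each lower set in at least $a\ge1$ upper sets and each upper set containing at least $b\ge1$ lower sets. Its value is $\min\{a,\lambda b\}$. The parameter $\pi=\pi_\lambda(\mathcal H,m)$ is the largest value of such a system, on at most $m$ points, whose sets are disagreement sets of members of $\mathcal H$ with a common labeling. We use two facts from Jiang (2026, Theorem 1(b) and Appendix A), valid for $t\ge1/2$.

- **(J1)** Every projection of $\mathcal H$ on at most $m$ points has a leave-one-out rule with total loss at most $4\pi$ on each of its patterns.
- **(J2)** The minimax risk over realizable distributions is at least $\pi/(4em)$.

### 2.2 Spread systems

For $x\in\mathcal X^j$ and a center $c\in\{0,1\}^j$, let
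$$\mathcal D(x,c)=\big\{\{i:h(x_i)\ne c_i\}:h\in\mathcal H\big\}.$$
A random set $W\subseteq[j]$ is a *spread system of density* $\theta\in(0,1)$ if $\Pr(S\subseteq W)\le\theta^{|S|}$ for all $S$. Its *value* is $\mathbb E|W|/\theta$. It is *shattered* if it takes its values in some $\mathcal D(x,c)$. Let $\Sigma(\theta,m)$ be the largest value of a shattered system of density $\theta$ with $j\le m$, and set
$$\sigma_\lambda(\mathcal H,m)=\Sigma\big(1/(1+\lambda),m\big).$$
We have $d_m\le\Sigma(\theta,m)\le m$, where the lower bound comes from a $\theta$-random subset of a shattered set.

Two operations produce shattered systems.

**Links.** For a finite measure $\nu$ on $\mathcal D(x,c)$, write $\nu[S]=\nu\{w:w\supseteq S\}$. Suppose $S$ is maximal under inclusion among the sets with $\nu[S]\ge\theta^{|S|}$. Draw $w$ from $\nu$ conditioned on $w\supseteq S$, and delete the positions in $S$. By maximality, $w\setminus S$ has density $\theta$.

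**Repetition.** Repeating every position $L$ times multiplies sizes by $L$ and turns density $\theta^L$ into density $\theta$. Indeed, a set $S$ of copies involves at least $|S|/L$ original positions.

**Example.** For the singletons on an infinite domain, take one of $K^L$ points uniformly, with $K$ an integer, and repeat each point $L$ times. This system has density $1/K$ and value $KL$. Every panel system of this class has value $O(K)$.

## 3 Main results

### 3.1 Binary classes with arbitrary labels

**Theorem 1 (Agnostic rates at every threshold).** *Let $\bar\gamma=\max\{\gamma,\sqrt{d_m/m}\}$ and $\bar m=\lceil\bar\gamma^2m\rceil$.*

*(a) Low thresholds. If $t\le2/3$, then*
$$A_n\asymp A_n^{\rm loo}\asymp\frac{\sigma_2(\mathcal H,\bar m)}{\bar\gamma m}.$$

*(b) Spread systems. If $t\ge2/3$ and $\sigma=\sigma_\lambda(\mathcal H,m)$, then*
$$\frac{\sigma}{180\,m}\le A_n^{\rm loo}\lesssim\frac\sigma m,\qquad\frac1m\max\Big\{\frac\sigma{\ln K},\ \eta\,\Sigma(\eta^2,m)\Big\}\lesssim A_n\lesssim\frac\sigma m .$$
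(Proof in Section 4 and Appendices A and B.)

When $\gamma\le\sqrt{d_m/m}$, we have $\bar m=d_m$, and (a) is the classical rate $\sqrt{d_m/m}$.

### 3.2 What panel systems still determine

**Theorem 2 (Panel systems under noise).** *Let $\pi=\pi_\lambda(\mathcal H,m)$.*

*(a) If $t\ge1/2$, some learner has $\mathbb ER(g_S)\le2R^*+73\pi/m$ for every $P$. Hence*
$$\inf_g\sup_P\big(\mathbb ER(g_S)-2R^*\big)\asymp\pi/m .$$

*(b) If $t>1/2$ and $0<\varepsilon\le1$, some learner has, for every $P$,*
$$\mathbb ER(g_S)\le(1+\varepsilon)R^*+\frac{64\ln(1+1/\varepsilon)}{2t-1}\cdot\frac\pi m .$$

*Both upper bounds also hold for the average leave-one-out loss on every labeled sequence, with $K\rho(y)/m$ in place of $R^*$.* (Proof in Appendix C.)

### 3.3 When noise raises the rate

**Corollary 3 (Comparison of parameters).** *Let $t\ge2/3$, and let $\Pi(m)$ be the largest number of patterns of $\mathcal H$ on $m$ points. Then*
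$$\pi\lesssim\sigma\lesssim\min\Big\{s,\ \ \pi\ln\frac{em}\pi,\ \ \frac{K\ln\Pi(m)}{\ln K}\Big\}.$$

**Corollary 4 (Natural classes).** *Let $t\ge2/3$. The last column gives the order of both $mA_n$ and $mA_n^{\rm loo}$. The middle column is the corresponding realizable order, from Jiang (2026, Corollary 3).*

| class | realizable | agnostic |
|---|---|---|
| thresholds on $\mathbb Q$ | $1$ | the same |
| parities on $\{0,1\}^D$; full table on $D\ge2$ keys | $\min\{m,D\}$ | the same |
| dictators on $p\ge2$ features, with the zero function | $\min\{m,p,K\log_Kp\}$ | the same |
| monotone conjunctions on $D$ attributes, $K\le2^{D/2}$ | $\min\{m,KD/\ln K\}$ | the same |
| $k$-sparse sets on an infinite domain; unions of $k$ intervals; boxes in $\mathbb Q^k$; affine halfspaces in $\mathbb Q^k$, $k\ge2$ | $\min\{m,kK\}$ | $m$ if $m\le kK$, otherwise $kK\log_K(m/k)$ |

(Proofs in Appendix D.)

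Thus $\pi$ does not determine the agnostic rate. For large $m$, the singletons and the full table on $\lceil K\rceil$ keys both have $\pi\asymp K$, yet their agnostic rates differ by a factor of order $\log_Km$.

## 4 Proof of Theorem 1

### 4.1 Upper bounds

Fix $x\in\mathcal X^m$ and a prior $\mu$ in (1). For each labeling $y$, fix a nearest pattern $v(y)\in V$.

**Step 1: a reversible sweep.** Let $\kappa:[0,1/2]\to[0,1]$ be a function to be chosen. Draw $Y\sim\mu$. Visit each position once, in increasing or decreasing order according to an independent fair coin. At position $i$, do the following.

1. Let $c_i$ be the more likely value under $\mu$ given the current values elsewhere, with ties broken toward $0$. Let $q_i$ be the probability of the other value.
2. Draw $a_i\in\{0,1\}$ with mean $\kappa(q_i)$.
3. If $a_i=1$, redraw the coordinate from its conditional law.

Call the final state $Y'$. Each step satisfies detailed balance for $\mu$, separately for each value of $a_i$, because $q_i$ does not depend on coordinate $i$. This has two consequences. Every intermediate state has law $\mu$, so $q_i$ has the same law as in (1). Also, a trajectory is as likely as its reversal in the opposite order, so
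$$(Y,Y',a,c,q)\overset{d}=(Y',Y,a,c,q).\tag{3}$$

Let $v=v(Y)$, $v'=v(Y')$ and $D=\{i:v_i\ne v_i'\}\in\mathcal D(x,v)$. Put
$$\xi_i=\mathbf 1[Y_i'\ne c_i],\quad u_i=\mathbf 1[v_i\ne c_i],\quad u_i'=\mathbf 1[v_i'\ne c_i],\quad\zeta_i=a_i(\xi_i-q_i)(1-2u_i).$$
The bit $u_i$ is known before coordinate $i$ is redrawn. Hence, given $Y$ and the order, the $\zeta_i$ are martingale differences in $[-1,1]$.

**Lemma 5 (Sweep inequality).**
$$\mathbb E\Big[\sum_ia_iq_i-\rho(Y)\Big]\le\mathbb E\sum_{i\in D}\Big(2\zeta_i+a_iq_i-\frac12\Big).$$

*Proof.* We have $\mathbf 1[Y_i'\ne v_i']=\xi_i+u_i'-2\xi_iu_i'$ and $u_i'-u_i=(1-2u_i)\mathbf 1_D(i)$. Therefore
$$a_i\mathbf 1[Y_i'\ne v_i']=a_i\xi_i+a_i(1-2q_i)u_i'-2a_i(\xi_i-q_i)u_i-2\zeta_i\mathbf 1_D(i).$$
The first term has mean $\mathbb E\,a_iq_i$, and the third has mean $0$. By (3), the second has mean
$$\mathbb E\,a_i(\tfrac12-q_i)(u_i+u_i')\ge\mathbb E\,a_i(\tfrac12-q_i)\mathbf 1_D(i).$$

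If $a_i=0$ and $i\in D$, then $Y_i=Y_i'$, so either $Y_i\ne v_i$ or $Y_i'\ne v_i'$. By (3) again,
$$\mathbb E(1-a_i)\mathbf 1[Y_i'\ne v_i']\ge\tfrac12\,\mathbb E(1-a_i)\mathbf 1_D(i).$$
Add the two cases and sum over $i$. The left sides total $\mathbb E\rho(Y')=\mathbb E\rho(Y)$. ∎

**Step 2: reduction to independent noise.** Let $\epsilon_i$ be independent uniform signs and $\gamma_+=\max\{\gamma,0\}$. For $K\ge12$, let $O$ be a $12\eta$-random subset of $[m]$. We claim
$$\tau^{\rm ag}(V)\le2K\max_{v\in V}\mathbb E\max_{w\in\mathcal D(x,v)}\sum_{i\in w}\Big(\epsilon_i-\frac{\gamma_+}4\Big),\tag{4}$$
$$\tau^{\rm ag}(V)\le\frac{7K}4\max_{v\in V}\mathbb E\max_{w\in\mathcal D(x,v)}\Big(|w\cap O|-\frac{|w|}7\Big)\qquad(K\ge12).\tag{5}$$

For (4), take $\kappa\equiv1$ and subtract $\mathbb E\sum_i(q_i-\eta)_+$ from both sides of Lemma 5. Since $\min\{q_i,\eta\}-\frac12\le-\gamma_+/2$, the expectation in (1) is at most $\mathbb E\sum_{i\in D}(2\zeta_i-\gamma_+/2)$.

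Given the whole sweep, draw independent signs $\epsilon_i$ with means $\zeta_i$. Replacing $\zeta_i$ by $\epsilon_i$ leaves the last expectation unchanged. Given only $Y$ and the order, every nonempty product of distinct $\epsilon_i$ has mean $0$ by the martingale property. So the signs are independent and uniform given $v$, and (4) follows.

For (5), take $\kappa(q)=\min\{1,\eta/q\}$, with $\kappa(0)=1$. Then $\mathbb E\,a_iq_i=\mathbb E\min\{q_i,\eta\}$. Let
$$O_0=\{i:\ a_i=1,\text{ and }\xi_i=1\text{ or }q_i>1/12\}.$$
A summand on the right of Lemma 5 is at most $3/2$ on $O_0$ and at most $-1/4$ elsewhere. So the sum is at most $\frac74(|D\cap O_0|-|D|/7)$.

Given the past, $i$ joins $O_0$ with probability at most $\eta$ if $q_i\le1/12$, and at most $12\eta$ otherwise. Coupling one position at a time places $O_0$ inside a set that is $12\eta$-random given $Y$. This proves (5).

**Step 3: from independent noise to spread systems.**

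**Lemma 6 (Sparse noise).** *Let $v\in V$, let $O$ be $p$-random, and let $\theta=2^{16}p<1$. Then*
$$\mathbb E\max_{w\in\mathcal D(x,v)}\big(|w\cap O|-|w|/7\big)\le3\theta\,\Sigma(\theta,m).$$

*Proof.* Let $W$ be a maximizer, $X=W\cap O$, and $b=\theta\Sigma(\theta,m)$. Since $\emptyset\in\mathcal D(x,v)$, we have $|W|\le7|X|$. It suffices to show $\mathbb E|X|\le3b$.

Fix $k\ge1$ and let $P_k=\Pr(|X|=k)$. An independent uniform set $U\subseteq[m]$ satisfies $U\cap W=X$ with conditional probability $2^{-|W|}$. Hence some fixed $U$ has
$$\Pr(|X|=k,\ U\cap W=X)\ge2^{-7k}P_k.$$
On $k$-sets define $\nu(w)=2^{8k}\Pr(X=U\cap W=w)$. This measure lives on the disagreement sets of the subsequence indexed by $U$, and its mass is at least $2^kP_k$. Because $X\subseteq O$, it satisfies $\nu[S]\le2^{8k}p^{|S|}$.

Suppose some set $S$, possibly empty, has $\nu[S]\ge\theta^{|S|}$, and take a maximal one. Then $2^{16|S|}\le2^{8k}$, so $|S|\le k/2$. The link of $S$ gives $b\ge k/2$.

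Otherwise $\nu$ has mass less than $1$. Placing the remaining mass on $\emptyset$ gives a shattered system of density $\theta$, so $b\ge k2^kP_k$.

Thus $kP_k\le2^{-k}b$ for every $k>2b$, and $\mathbb E|X|\le2b+b$. ∎

The counterpart for (4) is proved in Appendix B.

**Lemma 7 (Dense noise).** *For every $v\in V$,*
$$\mathbb E\max_{w\in\mathcal D(x,v)}\sum_{i\in w}(\epsilon_i-\gamma_+/4)\lesssim\Sigma(1/3,\bar m)/\bar\gamma .$$

**Step 4: changing the density.** Define the *erasure radius*
$$\operatorname{rad}(p,k)=\max\ \mathbb E\max\{|w|:w\in\mathcal D(x,h|_x),\ w\subseteq O\}.$$
The outer maximum is over $j\le k$, $x\in\mathcal X^j$ and $h\in\mathcal H$, and $O\subseteq[j]$ is $p$-random. Define $\operatorname{rad}^\circ(p,k)$ in the same way with $O\subseteq\{2,\dots,j\}$. In both cases the maximizing $w$ lies in $O$, so it is a shattered system of density $p$. In particular, $\operatorname{rad}(p,k)\le p\Sigma(p,k)$. Appendix A proves a converse.

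**Lemma 8 (Erasure radius).** *Let $\theta\le1/3$ and $p\le2\theta$. Then $\operatorname{rad}(p,k)\ge p\Sigma(\theta,k)/30$, and consequently $\Sigma(\theta,k)\le30\Sigma(p,k)$. If also $p\le1/3$ and $k\ge2$, then $\operatorname{rad}^\circ(p,k)\ge p\Sigma(\theta,k)/180$.*

**Conclusion.** By (4) and Lemma 7, $\tau^{\rm ag}(V)\lesssim K\Sigma(1/3,\bar m)/\bar\gamma$. With (2), this is the upper bound in (a).

Let $K_0=36\cdot2^{16}$. If $3\le K\le K_0$, then $\bar\gamma\ge1/3$, and Lemma 8 turns the same estimate into $\tau^{\rm ag}(V)\lesssim\sigma$.

If $K\ge K_0$, then $\theta=12\cdot2^{16}\eta\le1/3$. By (5) and Lemmas 6 and 8,
$$\tau^{\rm ag}(V)\le\tfrac{21}4K\theta\,\Sigma(\theta,m)\lesssim\Sigma(\eta,m)=\sigma .$$
This gives the upper bounds in (b).

### 4.2 Lower bounds

**The leave-one-out model.** Let $t\ge2/3$, and let $x\in\mathcal X^j$ and $h$ attain $\operatorname{rad}^\circ(\eta,m)$. Pad $x$ to length $m$ with copies of $x_1$. Label it by $h$, and flip the labels on an $\eta$-random set $O\subseteq\{2,\dots,j\}$.

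At each of these $j-1$ positions, every action has expected loss at least $1$, because $K\eta=1$. A hypothesis with disagreement set $w\subseteq O$ makes $|O|-|w|$ errors. Hence
$$\mathbb E[\text{total loss}]\ge j-1,\qquad K\,\mathbb E\rho\le j-1-K\operatorname{rad}^\circ(\eta,m)\le j-1-\frac\sigma{180},\tag{6}$$
by Lemma 8. So $A_n^{\rm loo}\ge\sigma/(180m)$.

**The i.i.d. model.** For $0<\beta<1/2$, let
$$\chi=1+\frac{(1-2\beta)^2}{\beta(1-\beta)}\le\frac1\beta.$$
The next statement is proved in Appendix A.

**Proposition 9.** *Let $0<\beta<\min\{\eta,1/2\}$, $2\theta\le p<1$ and $k\ge2$. Let $\delta>0$ satisfy $\delta\ln\chi\le\frac1{50}\ln(4p/\theta)$ and $(k-1)\delta\le n$. Then*
$$A_n\ge\frac\delta{5n}\min\Big\{K(1-2\beta),\ \frac{1-K\beta}p\Big\}\operatorname{rad}^\circ(\theta,k).$$

For (b), take $\beta=\eta/2$, $p=\eta$ and $k=m$. The minimum equals $K/2$, and $\chi\le2K$. With Lemma 8, two choices give the two bounds:

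- $\theta=\eta/2$ and $\delta=1/(50\ln2K)$ give $A_n\gtrsim\sigma/(m\ln K)$.
- $\theta=\eta^2$ and $\delta=1/50$ give $A_n\gtrsim\eta\Sigma(\eta^2,m)/m$.

For (a), let $\gamma'=\min\{\bar\gamma,1/3\}$, so that $\gamma'\ge\max\{\gamma,\bar\gamma/3\}$. Take
$$\beta=\tfrac12-\gamma',\quad\theta=\tfrac13,\quad p=\tfrac23,\quad k=\bar m+1,\quad\delta=\frac1{1450\,\bar\gamma^2}.$$
Then $\ln\chi\le29\bar\gamma^2$, and $\bar m\delta\le n$ because $\bar m\le2\bar\gamma^2m$. Also $\eta-\beta\ge\gamma'/2$, so the minimum is at least $\bar\gamma/6$. Proposition 9 and Lemma 8 give $A_n\gtrsim\Sigma(1/3,\bar m)/(\bar\gamma m)$. With (2), this completes the proof of Theorem 1. ∎

## 5 Open directions

First, what is the largest possible ratio $A_n^{\rm loo}/A_n$ as $K$ grows? We bound it by $O(\ln K)$. The factor arises because an i.i.d. sample can contain a point twice, and two matching labels reveal about $\ln K$ more nats than one. Second, what is the rate for each class when $R^*$ is restricted to a given level? Theorem 2 shows that it remains $\pi/m$ while $R^*\lesssim\pi/m$, and Theorem 1 treats the unrestricted case. Third, what is the correct confidence term in a high-probability form of Theorem 1?

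## Appendix A. Planting and the erasure radius

Let $W\subseteq[j]$ have density $\theta$. Let $n_1,\dots,n_j$ be nonnegative random integers, jointly independent of $W$, each with mean $\delta\ge0$. The *data* consist of the $n_i$ and, for each $i$, of $n_i$ copies of $\mathbf 1[i\in W]$, each flipped independently with probability $\beta$. Let $N$ be an independent $p$-random set. Draw $W'$ from the posterior of $W$ given the data and $W\cup N$.

**Lemma 10 (Planting).** *Let $2\theta\le p<1$ and $u=\ln(4p/\theta)$. If $\delta\ln\chi\le u/50$, then $\mathbb E|W'\setminus W|\ge\mathbb E|W|/5$.*

*Proof.* Condition on the $n_i$, and let $\nu$ be the law of $W$. Let $L_w$ be the likelihood ratio of all observations under $W=w$ against $W=\emptyset$. Put
$$Z=\sum_w\nu(w)L_w,\qquad Z_u=\sum_w\nu(w)L_w\,e^{u|w\cap W|}.$$
By Jensen's inequality, $u\,\mathbb E|W\cap W'|\le\mathbb E\ln(Z_u/Z)$. This is at most $\mathbb E\ln Z_u$, because $\mathbb E\ln Z$ is a Kullback–Leibler divergence.

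Given $W$, the ratio $L_w$ is a product of independent factors over $i\in w$. A factor has mean $1$ if $i\notin W$, and mean $\chi^{n_i}/p$ if $i\in W$. With $\alpha_i=e^u\chi^{n_i}/p=4\chi^{n_i}/\theta$, expanding the product gives
$$\mathbb E[Z_u\mid W]=\sum_{S\subseteq W}\nu[S]\prod_{i\in S}(\alpha_i-1)\le\prod_{i\in W}(1+\theta\alpha_i)\le\prod_{i\in W}5\chi^{n_i}.$$
Apply Jensen's inequality given $W$, and then average over $W$ and the $n_i$. Since $u\ge\ln8$,
$$\mathbb E|W\cap W'|\le\frac{\ln5+\delta\ln\chi}u\,\mathbb E|W|\le\Big(\frac{\ln5}{\ln8}+\frac1{50}\Big)\mathbb E|W|\le\frac45\,\mathbb E|W|.$$
Finally, $W'$ has the same law as $W$. ∎

**Proof of Lemma 8.** *Density $2\theta$.* Let $W$ attain $\Sigma(\theta,k)$, and apply Lemma 10 with $\delta=0$ and a $2\theta$-random $N$. Given $W$, delete its positions. On the remaining positions the center agrees with the hypothesis realizing $W$, and $W'\setminus W$ is a disagreement set contained in $N$. Hence $\operatorname{rad}(2\theta,k)\ge\theta\Sigma(\theta,k)/5$.

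*Smaller densities.* In a configuration attaining $\operatorname{rad}(2\theta,k)$, write $O=O_1\cup O_2$. Here $O_1$ is $p$-random, and $O_2$ is independent and $p_2$-random for a suitable $p_2\le2\theta$. Given $O$, each of its elements lies outside $O_2$ with probability $p(1-p_2)/(2\theta)\ge p/(6\theta)$. If $w(O)$ is the maximizer, then $w(O)\setminus O_2\subseteq O_1$. Conditioning on $O_2$ and deleting its positions gives
$$\operatorname{rad}(p,k)\ge\frac p{6\theta}\operatorname{rad}(2\theta,k)\ge\frac{p\,\Sigma(\theta,k)}{30}.$$

*Keeping one position unerased.* Let $p\le1/3$. In a configuration of length $j$ attaining $\operatorname{rad}(p,k)$, let $M\le j$ be the inner maximum. We have
$$\frac{|O|}j\le p+\frac13+\frac34\Big(\frac{|O|}j-p\Big)^2.$$
Therefore $\mathbb E[M|O|/j]\le\frac23\mathbb EM+p$. By averaging, some position $i$ has $\mathbb E[M\mathbf 1[i\notin O]]\ge\mathbb EM/3-p$. Moving it to the front shows $\operatorname{rad}^\circ(p,k)\ge\operatorname{rad}(p,k)/3-p$.

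Nontriviality gives $\operatorname{rad}^\circ(p,k)\ge p$, using two points. The average of these two bounds is $\operatorname{rad}(p,k)/6$. ∎

**Proof of Proposition 9.** Let $W\subseteq\{2,\dots,j\}$ be the maximizer in a configuration attaining $\operatorname{rad}^\circ(\theta,k)$, and let $h_W$ realize it. Given $W$, generate an example as follows. Choose each position $i\ge2$ with probability $\delta/n$, and position $1$ otherwise. Output $x_i$ with the label $h_W(x_i)$, flipped with probability $\beta$.

Revealing the positions can only help the learner. Position $1$ carries no information about $W$, so the learner has the data of Lemma 10 on positions $2,\dots,j$.

Relative to $h_W$, the answer $h_W(x_i)$ has excess loss $0$, abstention has $1-K\beta$, and the other answer has $K(1-2\beta)$. Let $f_i=\Pr(i\in W\mid\text{data})$. The average excess risk is then at least
$$\frac\delta n\min\Big\{K(1-2\beta),\frac{1-K\beta}p\Big\}\sum_{i\ge2}\mathbb E\min\{f_i,1-f_i,p\}.$$

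Now $\Pr(i\in W'\setminus W)$ is the expected variance of $\mathbf 1[i\in W]$ given the data and $W\cup N$. Conditioning only on the data and the bit $\mathbf 1[i\in W\cup N]$ cannot decrease it. So
$$\Pr(i\in W'\setminus W)\le\mathbb E\frac{pf_i(1-f_i)}{f_i+p(1-f_i)}\le\mathbb E\min\{f_i,1-f_i,p\}.$$
Sum over $i$ and apply Lemma 10. ∎

## Appendix B. Proof of Lemma 7

We use two standard estimates.

- **VC bounds** (Devroye and Lugosi, 2001, Chapters 3 and 4). For a family of subsets of $[m]$ with VC dimension at most $d_m$, we have $\mathbb E\max_w\sum_{i\in w}\epsilon_i\lesssim\sqrt{d_mm}$. The expected uniform deviation of frequencies from probabilities in $b$ i.i.d. draws is $\lesssim\sqrt{d_m/b}$.
- **Chaining** (van der Vaart and Wellner, 1996, Section 2.2). Suppose a family contains $\emptyset$, has sets of size at most $r$, and is covered by $N_k$ Hamming balls of radius $2^{-k}r$ for each $k\ge1$. Then $\|\max_w\sum_{i\in w}\epsilon_i\|_4\lesssim\sum_{k\ge1}\sqrt{2^{-k}r\ln(2N_k)}$.

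Put $B=\Sigma(1/3,\bar m)$ and $r_0=B/\bar\gamma^2$. Since $\bar m\ge d_m$, we have $B\ge d_m$. Choose an absolute integer $C_1$ such that $b=C_1d_m$ draws have uniform deviation at most $1/16$ with probability at least $1/2$. Let $L=\lceil16B/b\rceil$ and $C_2=C_1+16$, so that
$$16B\le Lb\le C_2B.$$

If $\bar m<C_2B$, the VC bound suffices, since $\sqrt{d_mm}\le\sqrt{B\bar m}/\bar\gamma\lesssim B/\bar\gamma$. This covers the case $\bar\gamma=\sqrt{d_m/m}$. So assume $\bar m\ge C_2B$. Then $\bar\gamma=\gamma$, and $r_0\le m$ because $\bar m\le2\gamma^2m$.

**Local packings.** We claim the following. If $0<r\le m$, and $\mathcal P\subseteq V$ lies in a ball of radius $r$ with pairwise distances greater than $r/2$, then
$$\ln|\mathcal P|\lesssim B\,\big(1+\ln\max\{1,r_0/r\}\big).\tag{7}$$

Represent the patterns by their disagreement sets with the center of the ball. Keep a subfamily $\mathcal F$ of at least $|\mathcal P|/4$ sets whose sizes differ by at most $r/4$. We may assume $|\mathcal F|\ge2$. Distinct members satisfy $|w\setminus w'|\ge r/8$, so $r/8\le|w|\le r$.

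Draw $j=\min\{\lfloor\bar m/L\rfloor,\lfloor bm/r\rfloor\}\ge b$ independent uniform positions from $[m]$. Call $w\in\mathcal F$ *good* if exactly $b$ draws fall in $w$ and, for each other $w'\in\mathcal F$, at least $b/16$ of these fall outside $w'$.

Let $\alpha=|w|/m$. Since $j\alpha\le b$, we have $(1-\alpha)^{j-b}\ge e^{-b}$. The draws that fall in $w$ are conditionally independent and uniform on $w$. By the choice of $b$,
$$\Pr(w\text{ is good})\ge\frac12\binom jb\alpha^b(1-\alpha)^{j-b}\ge\frac12\Big(\frac{j\alpha}{eb}\Big)^b\ge\frac12\Big(\frac{\min\{1,r/r_0\}}{16eC_2}\Big)^b.\tag{8}$$

On the drawn sequence, the good sets become $b$-sets with pairwise intersections at most $15b/16$. Suppose there are more than $3^{Lb}$ of them, and let $\nu$ be uniform on them. Take a maximal $S$ with $\nu[S]\ge3^{-L|S|}$. Since $|S|\le b$, at least two good sets contain $S$, so $|S|\le15b/16$.

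Pass to the link of $S$ and repeat each position $L$ times. The result is a shattered system of density $1/3$ on at most $\bar m$ positions, with sets of size at least $Lb/16\ge B$. Its value is at least $3B$, which contradicts the definition of $B$.

So there are never more than $3^{Lb}$ good sets. Taking expectations and using (8) gives (7).

**Chaining and peeling.** Let $X_r$ be the maximum of $\sum_{i\in w}\epsilon_i$ over $w\in\mathcal D(x,v)$ with $|w|\le r$. A maximal packing is a cover. Applying (7) at radii $r,r/2,\dots$ therefore gives $\ln N_k\lesssim Bk^2$ for $r_0\le r\le m$. By chaining, $\|X_r\|_4\lesssim\sqrt{rB}$. This also holds for $r>m$, where $X_r=X_m$.

Split the sets by size, and use $(X-a)_+\le X^4/a^3$ for $X\ge0$ and $a>0$. The expectation in Lemma 7 is at most
$$\mathbb EX_{r_0}+\sum_{k\ge0}\mathbb E\Big(X_{2^{k+1}r_0}-\frac{\gamma2^kr_0}4\Big)_+\lesssim\sqrt{r_0B}+\sum_{k\ge0}\frac{B^2}{\gamma^32^kr_0}\lesssim\frac B\gamma .\qquad∎$$

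## Appendix C. Proof of Theorem 2

We run the realizable rule on random realizable subsamples. Experts indexed by subsets go back to Ben-David, Pál and Shalev-Shwartz (2009), and Devale, Hanneke and Shaeiri (2026) weight realizable subsamples by a product measure, as we do. Abstaining where two predictors disagree follows Bousquet and Zhivotovskiy (2021). Our averaging over sampling rates parallels the suffix averaging of Aden-Ali et al. (2023).

**The rule.** Fix $x\in\mathcal X^m$ and $y\in\{0,1\}^m$. Call $T\subseteq[m]$ *realizable* if $y_T\in V|_T$. For each $T$, fix a rule on $V|_T$ as in (J1). Repeated points cause no difficulty, since the label of a repeated point is determined by its other copies.

Let $z>0$ and $p=1-e^{-z}$. To predict at $i$, draw two independent $p$-random subsets of $[m]\setminus\{i\}$, each conditioned on being realizable. Their law depends only on $y_{-i}$. Such a set $T$ either *forces* a label at $i$, or is *open*, meaning that both labels are consistent with $y_T$.

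- If one of the two sets is open, take the first open set $T$ and use the rule of $V|_{T\cup\{i\}}$.
- If both force the same label, answer that label.
- Otherwise, abstain.

**Its loss.** For one such set $T$, let $\beta_i$ be the probability that it forces $1-y_i$. Let $e_i$ be the expectation of the indicator that $T$ is open times the loss of its rule at $i$. The expected loss at $i$ is at most
$$2e_i+K\beta_i^2+2\beta_i(1-\beta_i)=2e_i+K\big(\beta_i-\gamma\beta_i(1-\beta_i)\big).\tag{9}$$

Now let $T$ be a $p$-random subset of all of $[m]$. Then
$$\Pr(T\text{ realizable})=(1-p\beta_i)\Pr(T\setminus\{i\}\text{ realizable}).$$
Average (J1) over $T$ conditioned on being realizable. This gives $\sum_ipe_i/(1-p\beta_i)\le4\pi$. Hence, for $z\le1$,
$$2\sum_ie_i\le8\pi/p\le16\pi/z.\tag{10}$$

Let $G(z)=-\ln\Pr(T\text{ realizable})$. A set that avoids the errors of a nearest pattern is realizable, so $0\le G(z)\le z\rho(y)$. Differentiating one coordinate at a time, as in the Margulis–Russo formula, gives
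$$G'(z)=\sum_i\frac{(1-p)\beta_i}{1-p\beta_i}\ge\max\Big\{e^{-z}\sum_i\beta_i,\ \sum_i\big(\beta_i-(e^z-1)\beta_i(1-\beta_i)\big)\Big\}.\tag{11}$$

**Part (a).** Let $z_1=\ln(3/2)$. For $z\le z_1$, (9)–(11) bound the total loss by $\frac32KG'(z)+16\pi/z$. With $z$ uniform on $[z_1/4,z_1]$, the expected total loss is at most
$$2K\rho(y)+\frac{64\ln4}{3z_1}\,\pi\le2K\rho(y)+73\pi .$$

**Part (b).** Let $z_1=\ln(1+\gamma)\ge\gamma/2$. For $z\le z_1$, the total loss is at most $KG'(z)+16\pi/z$. With $z$ uniform on $[\varepsilon z_1/(1+\varepsilon),z_1]$, the expected total loss is at most
$$(1+\varepsilon)K\rho(y)+\frac{64\pi}\gamma\ln\Big(1+\frac1\varepsilon\Big).$$

The conversion before (2) gives the i.i.d. bounds. The lower bound in (a) is (J2). ∎

## Appendix D. Proofs of the corollaries

**Proof of Corollary 3.** By (J2) and Theorem 1(b), $\pi\lesssim mA_n\lesssim\sigma$.

As $p\to0$, the ratio $\operatorname{rad}(p,m)/p$ tends to the largest number of singletons in a family $\mathcal D(x,h|_x)$ on at most $m$ positions. This is at most $s$, by the definition of the star number. Lemma 8 gives $\sigma\le30s$.

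Next apply the leave-one-out form of Theorem 2(b) to the random labeling in (6). Since $K\,\mathbb E\rho\le m$ there, and $\gamma\ge1/3$,
$$\sigma/180\le\varepsilon m+192\,\pi\ln(1+1/\varepsilon).$$
The choice $\varepsilon=\pi/m\in(0,1]$ gives $\sigma\lesssim\pi\ln(em/\pi)$.

Finally, a system of density $1/K$ has $\Pr(W=w)\le K^{-|w|}$. Its entropy is therefore at least $\mathbb E|W|\ln K$. If it is shattered, its entropy is at most $\ln\Pi(m)$. ∎

**Proof of Corollary 4.** The realizable rate is a lower bound in every row. For the first four rows, the matching upper bounds follow from Theorem 1(b), $\sigma\le m$ and Corollary 3. Thresholds have $s=2$, and parities and full tables have $s=D$. Dictators have $s=p$ and $p+1$ members. Conjunctions have $2^D$ members.

In the last row, the case $m\le kK$ follows in the same way, so let $m\ge kK$. The VC dimension is at most $2k$. Sauer's lemma and Corollary 3 give $\sigma\lesssim kK\log_K(m/k)$. The realizable lower bound matches this when $m/k\le K^4$.

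Suppose $m/k>K^4$. Put $N=\lceil\sqrt{m/k}\rceil$ and $L=\lfloor\frac12\log_KN\rfloor\ge1$, so that $kNL\le m$. For each class in the row there are $k'$ disjoint blocks of $N$ points, with $k/3\le k'\le k$, on whose union the class realizes the indicator of every transversal. This is immediate for sparse sets and intervals, and is shown for boxes and halfspaces in Jiang (2026, Appendix D).

A uniform transversal has density $1/N\le(\eta^2)^L$. Repeating each point $L$ times gives $\eta^2\Sigma(\eta^2,m)\ge k'L$. By Theorem 1(b),
$$mA_n\gtrsim Kk'L\gtrsim kK\log_K(m/k).\qquad∎$$
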